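# When Is Partial Least Squares Efficient? Impossibility Theorems for PLS Regression and a Gauss-Type Characterisation of PLS-SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares, principal components and canonical correlations each have a statistical model in which they attain the information bound. We ask whether Partial Least Squares (PLS) has one. A model here is any set of centred distributions with densities and finite moments, in fixed dimension. It need not be parametric, smooth or Gaussian.

For PLS regression with $p$ predictors, $q$ responses and $H<p$ components, we consider models in which the algorithm is non-degenerate and consistent. If $p>Hq+1$, its first step is efficient in no such model. Its final coefficient matrix is efficient in no such model that contains a normal linear regression, nor, when $H\ge2$, in any whose regression functions are all linear.

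PLS-SVD behaves differently. When $p,q\ge H+2$, a Generative PLS model with arbitrary latent and noise distributions can make PLS-SVD efficient only if it lies inside one explicit Gaussian family. In that family PLS-SVD is efficient, and it is exactly the maximum likelihood estimator. The family is disjoint from probabilistic PLS with isotropic noise.

## 1 Introduction

We study the inverse of the usual estimation problem: the estimator is given, and the model is sought. Let $(X,Y)\in\mathbb R^p\times\mathbb R^q$ be a pair of predictor and response vectors. We ask for which models a PLS algorithm attains the asymptotic information bound at every distribution of the model. In any other model, the assumptions contain information that the algorithm does not use.

The question is motivated by the Generative Flexible Latent Structure Regression (GFLSR) framework of Grazian, Jin and Lafaye de Micheaux [1]. Their aim is to treat PLS as a model rather than an algorithm, without distributional assumptions. They define Generative PLS models and prove that the PLS weights are consistent in them. Consistency, however, does not tie an algorithm to a model, since many other estimators are also consistent there.

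For neighbouring methods the tie is known. Principal components are maximum likelihood estimators in the model of Tipping and Bishop [2], and canonical directions in that of Bach and Jordan [3]. The prototype is Gauss's derivation of the normal law from the requirement that the sample mean maximise the likelihood; see [4] for its descendants.

Several probabilistic versions of PLS have been proposed. The model of el Bouhaddani et al. [5] has isotropic noise, and work on fitting it continues [6]. Etiévant and Viallon [7] showed that it is restrictive and that its fitted weights can be far from those of PLS-SVD. Exact likelihood interpretations are known for a single direction with one response, through isotropic inverse regression [8] and, for extreme PLS, a von Mises–Fisher model [9].

For PLS regression, Helland [10] described the population model. He later argued from shrinkage results that the algorithm is unlikely to be optimal in any reasonable sense [11]. The closest result to ours is that of Cook, Helland and Su [12]. They identified the population model with an envelope model and showed that likelihood estimation improves on PLS there.

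A comparison inside one model does not settle the question. PLS may attain the bound at special distributions, and one could try to build a new model from those. Restricting the model changes the bound, so the comparison must then be made again. We follow this process through its successive stages, and obtain the following results.

1. **The regression coefficient** (Theorem 1). Suppose NIPALS or SIMPLS with $H<p$ components is non-degenerate and consistent in a model. The coefficient estimator is not efficient if the model contains one normal linear regression. For $H\ge2$, the same holds if all regression functions are linear, or if it is an $H$-component Generative PLS model with $q>H$.
2. **The first step** (Theorem 2). Under the same non-degeneracy and consistency, and with $p>Hq+1$, the first weight and its inner coefficient are not jointly efficient in any model.
3. **PLS-SVD** (Theorems 3 and 4). For $p,q\ge H+2$, there is a unique largest Generative PLS model in which the PLS-SVD subspaces are efficient. It is Gaussian, and PLS-SVD is its maximum likelihood estimator.

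The proofs borrow three classical ideas: the zero-covariance property of efficient estimators used by Hausman [13], Stein's characterisation of the normal law [14], and the closure of tangent vector fields under Lie brackets.

Section 2 defines models and efficiency. Section 3 presents the PLS algorithms and the theorems, Section 4 works through an example, and Section 5 states what remains open. The supporting lemmas are proved in Appendix A.

## 2 Efficiency in Latent Structure Models

### 2.1 Model Definition

Let $\mathcal P$ be the set of laws of $Z=(X,Y)$ with a Lebesgue density, mean zero and finite moments of all orders. Observations are independent and identically distributed, and $p,q$ are fixed. Write
$$
\Sigma=\mathbb E XX^\top,\quad \Gamma=\mathbb E XY^\top,\quad \Sigma_Y=\mathbb E YY^\top,\quad S=(\Sigma,\Gamma),
$$
$$
B=\Sigma^{-1}\Gamma,\qquad \varepsilon=Y-B^\top X,\qquad \Sigma_\varepsilon=\mathbb E\varepsilon\varepsilon^\top .
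$$
Because $Z$ has a density, a polynomial in $Z$ that vanishes almost surely is identically zero. In particular $\Sigma$, $\Sigma_Y$ and $\Sigma_\varepsilon$ are positive definite.

**Definition 1.** A *model* is any nonempty set $\mathcal M\subset\mathcal P$. A *path* at $P\in\mathcal M$ is a family $(P_\tau)_{0\le\tau<\tau_0}$ in $\mathcal M$ with $P_0=P$, differentiable in quadratic mean at $\tau=0$, along which each moment stays bounded. The *tangent space* $\mathcal T_P$ is the closed linear span in $L^2(P)$ of the scores of all paths at $P$.

**Definition 2.** An asymptotically linear estimator is *efficient at $P$* if every coordinate of its influence function belongs to $\mathcal T_P$. It is *efficient in $\mathcal M$* if this holds at every $P\in\mathcal M$.

All our estimators are smooth functions of sample moments. For these, Definition 2 says exactly that the asymptotic variance equals the information bound [15, Chapter 25]. Centring the sample does not change their influence functions. We ignore additive constants, so $f\in\mathcal T_P$ means $f-\mathbb E_Pf\in\mathcal T_P$.

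### 2.2 Model Restrictions

A *moment function* has the form
$$
\Phi(P)=F(\mathbb E_Pm_1,\dots,\mathbb E_Pm_k),
$$
where $F$ is smooth on an open set and the $m_i$ are measurable with at most polynomial growth. Its derivative in the direction $f\in L^2(P)$ is
$$
\delta_f\Phi(P)=\sum_i\partial_iF\cdot\operatorname{Cov}_P(m_i,f).
$$
By Lemma 1 below, this is the derivative of $\Phi$ along any path with score $f$. It is linear and continuous in $f$. Therefore
$$
\Phi=0\text{ on }\mathcal M\ \text{ and }\ f\in\mathcal T_P\quad\Longrightarrow\quad\delta_f\Phi(P)=0. \tag{1}
$$
It suffices that $\Phi$ vanish on the part of $\mathcal M$ where it is defined. With a bar denoting centring, we also have
$$
\delta_f\operatorname{Cov}(m_1,m_2)=\mathbb E[\bar m_1\bar m_2\bar f]. \tag{2}
$$

If an estimator is efficient in $\mathcal M$, we may take $f$ in (1) to be its influence function at every $P$. Then $\delta_f\Phi=0$ is a new restriction on the whole model, and it can be differentiated in turn. The proofs of Theorems 1–3 all rest on this repetition.

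## 3 Partial Least Squares

### 3.1 Model Definition

**PLS regression.** Start from $C_0=0$. For $h=1,\dots,H$, let $(d_h,w_h,v_h)$ be the leading singular triple of
$$
\Gamma_{h-1}=\Gamma-\Sigma C_{h-1},\qquad\text{so that}\qquad \Gamma_{h-1}v_h=d_hw_h .
$$
With $W_h=(w_1,\dots,w_h)$, set
$$
B_h=W_h(W_h^\top\Sigma W_h)^{-1}W_h^\top\Gamma .
$$
NIPALS uses $C_h=B_h$. SIMPLS [16] uses $C_h=W_h(W_h^\top\Sigma^2W_h)^{-1}W_h^\top\Sigma\Gamma$. We fix either algorithm and write $\mathcal W_h$ for the column space of $W_h$. The first inner coefficient is $b_1=d_1/(w_1^\top\Sigma w_1)$.

The algorithm is *non-degenerate* if each of $d_1,\dots,d_H$ is a positive, simple singular value. The weights are then linearly independent, being orthogonal for NIPALS and $\Sigma$-orthogonal for SIMPLS. After a local choice of signs, all the outputs are smooth in $S$. A hat denotes their value at the sample moments.

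**Definition 3.** For $1\le H<p$, the class $\mathcal P_H$ consists of all $P\in\mathcal P$ at which the algorithm is non-degenerate and $B_H=B$.

Thus $\mathcal P_H$ is the class on which non-degenerate $H$-component PLS consistently estimates the regression coefficient.

**Definition 4.** The *Generative PLS class* $\mathcal G_H$ consists of all $P\in\mathcal P$ that can be written
$$
X=W\xi+e_X,\qquad Y=V\omega+e_Y .
$$
Here $W$ and $V$ have $H$ orthonormal columns, the three vectors $(\xi,\omega)$, $e_X$, $e_Y$ are independent, centred and square integrable, and $\mathbb E\xi\omega^\top$ is nonsingular.

The latent and noise distributions are otherwise arbitrary. The class contains the members of $\mathcal P$ that follow the Generative PLS-R or PLS-SVD models of [1], or the models of [5, 7].

On $\mathcal G_H$, the matrix $\Gamma$ has rank $H$. Let $\mathcal W$ and $\mathcal V$ be its column and row spaces, with orthogonal projectors $\Pi_W$ and $\Pi_V$. Then
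$$
\Pi_W^\perp X\text{ is independent of }Y,\qquad \Pi_V^\perp Y\text{ is independent of }X. \tag{3}
$$
**PLS-SVD** estimates $\Pi_W$ and $\Pi_V$ from the leading $H$ singular vectors of $\hat\Gamma$.

**Definition 5.** The family $\mathcal N_H$ consists of the centred Gaussian laws with positive definite precision matrix
$$
\begin{pmatrix}\kappa_xI_p&-M\\-M^\top&\kappa_yI_q\end{pmatrix},\qquad\operatorname{rank}M=H .
$$

In $\mathcal N_H$, each block is isotropic *given the other block*. Such laws are Gaussian instances of the harmoniums of [17].

### 3.2 Model Properties and Parameter Estimation

Both $B$ and $B_H$ are unchanged when $S$ is multiplied by a positive constant. The influence functions of least squares and of PLS are therefore
$$
\psi^\circ=\Sigma^{-1}X\varepsilon^\top,\qquad \psi=DB_H(S)[XX^\top,XY^\top].
$$
Since $XY^\top=XX^\top B+X\varepsilon^\top$, we can split
$$
\psi=R(X)+A(X\varepsilon^\top), \tag{4}
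$$
where
$$
R(x)=DB_H(S)[xx^\top,xx^\top B],\qquad A(\cdot)=DB_H(S)[0,\cdot\,].
$$
For $c>0$ we have $B_H(\Sigma,c\Gamma)=cB_H(\Sigma,\Gamma)$. Hence replacing $\Gamma$ by $c\Gamma$ multiplies $R$ by $c$ and leaves $A$ unchanged.

For PLS-SVD, let $\Gamma$ have rank $H$ and Moore–Penrose inverse $\Gamma^+$. First-order perturbation of the spectral projector of $\Gamma^\top\Gamma$ gives
$$
\delta\Pi_V=\Delta+\Delta^\top,\qquad\Delta=\Pi_V^\perp\,\delta\Gamma^\top(\Gamma^+)^\top, \tag{5}
$$
and symmetrically for $\Pi_W$. Substituting $\delta\Gamma=XY^\top-\Gamma$ shows that $(\hat\Pi_W,\hat\Pi_V)$ is efficient at $P$ if and only if $\mathcal T_P$ contains all the functions
$$
(w^\top X)(u^\top Y),\ \ w\in\mathcal W,\ u\perp\mathcal V,\qquad\text{and}\qquad(k^\top X)(v^\top Y),\ \ k\perp\mathcal W,\ v\in\mathcal V. \tag{6}
$$

### 3.3 Theoretical Results

We give the three main theorems first. The four lemmas used in their proofs are stated at the end of this subsection.

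**Theorem 1.** *Let $1\le H<p$ and $\mathcal M\subset\mathcal P_H$. The estimator $\hat B_H$ is not efficient in $\mathcal M$ if any one of the following holds.*

*(a) At least one $P\in\mathcal M$ satisfies*
$$
\mathbb E[\varepsilon\mid X]=0,\qquad\mathbb E[\varepsilon\varepsilon^\top\mid X]=\Sigma_\varepsilon,\qquad\mathbb E[\varepsilon_i\varepsilon_j\varepsilon_l\mid X]=0\ \text{ for all }i,j,l. \tag{7}
$$

*(b) $H\ge2$, and $\mathbb E[Y\mid X]$ is linear under every $P\in\mathcal M$.*

*(c) $2\le H<q$ and $\mathcal M\subset\mathcal G_H$.*

*Proof.* Suppose that $\hat B_H$ is efficient in $\mathcal M$. We show that (c) implies (b), that (b) implies (a), and that (a) is contradictory. By Lemma 2(i), at every $P\in\mathcal M$,
$$
(k^\top X)(a^\top\varepsilon)\in\mathcal T_P\qquad\text{for all }k\in\mathcal W_H,\ a\in\mathbb R^q. \tag{8}
$$

*Step 1: (c) implies (b).* Lemma 2(i) gives $\mathcal W\subset\mathcal W_H$, and both spaces have dimension $H$. For $u\perp\mathcal V$ we have $Bu=0$, so $u^\top\varepsilon=u^\top Y$. Thus (8) supplies the hypothesis of Lemma 4, and $\mathbb E[Y\mid X]$ is linear throughout $\mathcal M$.

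*Step 2: (b) implies (a).* Since $H\ge2$, (8) allows us to apply Lemma 3 with every $a$. With $j=1$, it shows that the conditional second moments of $\varepsilon$ are constant throughout $\mathcal M$. We may then apply it with $j=2$. A homogeneous quadratic $g$ has $\mathbb E\nabla g(\varepsilon)=0$, so the conditional third moments vanish. Hence every $P\in\mathcal M$ satisfies (7).

*Step 3: (a) is contradictory.* The moment function $B-B_H$ vanishes on $\mathcal M$. Apply (1) to each entry, in the direction of the corresponding entry of $\psi$, and sum. With the Frobenius inner product, this gives
$$
\Phi_1(P):=\mathbb E_P\langle\psi,\ \psi^\circ-\psi\rangle=0\qquad\text{for all }P\in\mathcal M. \tag{9}
$$
Here $\Phi_1$ is a smooth function of finitely many moments $\mathbb E[m(X)g(Y)]$, with $m$ and $g$ polynomials and $\deg g\le2$.

Let $P$ satisfy (7), and put $\mu=B^\top X$ and $f=\varepsilon^\top\Sigma_\varepsilon^{-1}\mu$. The columns of $B$ lie in $\mathcal W_H$, so $f\in\mathcal T_P$ by (8). A second use of (1) gives $\delta_f\Phi_1(P)=0$.

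To compute this derivative, let $Q_c$ be the law of $(X,c\mu+\varepsilon)$. It need not belong to $\mathcal M$. For $\deg g\le2$, expanding $g$ about $\mu$ and using (7) gives
$$
\operatorname{Cov}_P\big(m(X)g(Y),f\big)=\mathbb E\big[m(X)\,\mu^\top\nabla g(\mu)\big]=\frac{d}{dc}\mathbb E_{Q_c}[m(X)g(Y)]\Big|_{c=1}.
$$
By the chain rule, $\delta_f\Phi_1(P)$ is the derivative of $\Phi_1(Q_c)$ at $c=1$.

Under $Q_c$ the second moments are $(\Sigma,c\Gamma)$ and the residual is still $\varepsilon$. Use (4) and its scaling property. The cross terms vanish because $\mathbb E[\varepsilon\mid X]=0$, leaving
$$
\Phi_1(Q_c)=\mathbb E\big\langle A(X\varepsilon^\top),\ \Sigma^{-1}X\varepsilon^\top-A(X\varepsilon^\top)\big\rangle-c^2\,\mathbb E\|R(X)\|^2 .
$$
The first term does not depend on $c$. Therefore $\mathbb E\|R(X)\|^2=0$, and the polynomial $R$ is identically zero. The matrices $xx^\top$ span the symmetric matrices, so $DB_H(S)[N,NB]=0$ for every symmetric $N$. This contradicts Lemma 2(ii). ∎

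The next theorem places no condition on the model beyond $\mathcal M\subset\mathcal P_H$.

**Theorem 2.** *Let $1\le H<p$, and let $\mathcal M\subset\mathcal P_H$ be any model.*

*(a) If $p>Hq+1$, then $(\hat w_1,\hat b_1)$ is not efficient in $\mathcal M$.*

*(b) If $q=1$, $H\ge2$ and $p\ge H+5$, then $(\hat w_1,\hat w_2)$ is not efficient in $\mathcal M$.*

*Proof.* Fix $P_0\in\mathcal M$ and an open neighbourhood $U$ of $S(P_0)$ on which the outputs of the algorithm are smooth. Replace $\mathcal M$ by its part with $S\in U$. This does not change the tangent spaces at the remaining points.

*Step 1: brackets.* Treat the moments $\mu_\alpha=\mathbb EZ^\alpha$, $|\alpha|\ge1$, as independent variables. Let $\mathcal A$ be the algebra of smooth functions of finitely many of them, defined for $S\in U$. Let $\mathcal I\subset\mathcal A$ be the ideal of functions that vanish on $\mathcal M$.

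Let $\mathcal Q$ be the space of forms $x^\top Nx+x^\top My$ with $N$ symmetric. It has dimension $p(p+1)/2+pq$. We call $x^\top Nx$ the *$X$-part* of the form. A *field* is such a form with coefficients in $\mathcal A$.

Each field $f$ defines a derivation $\delta_f$ of $\mathcal A$ by $\delta_f\mu_\alpha=\operatorname{Cov}(Z^\alpha,f)$, the covariance being written in terms of moments. It acts on another field $g$ through the coefficients of $g$. By (2),
$$
\delta_f\delta_g\mu_\alpha=\mathbb E\big[\overline{Z^\alpha}\,\bar g\,\bar f\,\big]+\operatorname{Cov}(Z^\alpha,\delta_fg).
$$
The first term is symmetric in $f$ and $g$. Hence
$$
\delta_f\delta_g-\delta_g\delta_f=\delta_{[f,g]},\qquad[f,g]:=\delta_fg-\delta_gf .
$$
Let $\mathcal L$ be the set of fields $f$ with $\delta_f\mathcal I\subset\mathcal I$. It is an $\mathcal A$-module, and it is closed under brackets. By (1), it contains the coordinates of the influence function of any smooth function of $\hat S$ that is efficient in $\mathcal M$.

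*Step 2: an upper bound.* Let $L\subset\mathcal Q$ be the space of values at $P_0$ of the fields in $\mathcal L$. Covariance under $P_0$ is an inner product on $\mathcal Q$. The entries of $B-B_H$ belong to $\mathcal I$, so $L$ is orthogonal to the entries of $\psi^\circ-\psi$. These span a space of dimension $(p-H)q$, by Lemma 2(iii). Thus
$$
\dim L\le p(p+1)/2+Hq. \tag{10}
$$

*Step 3: the first weight.* Suppose that $\hat w_1$ is efficient, and write $w=w_1$. For $c\in\mathbb R^p$, let $f_c\in\mathcal L$ be the influence function of $c^\top\hat w$. Since $w$ depends only on $\Gamma$, the $X$-part of $f_c$ is identically zero. Consequently the $X$-part of $[f_c,g]$ is obtained by applying $\delta_{f_c}$ to the $X$-part of $g$.

We have $\delta_{f_c}w=\Omega c$, where $\Omega$ is the covariance matrix of the influence function of $\hat w$. For skew-symmetric $J$, the perturbation $\delta\Gamma=J\Gamma$ gives $\delta w=Jw$. So the derivative of $w$ has range $w^\perp$. It follows that, at $P_0$, the matrix $\Omega$ has range $w^\perp$ and the forms $f_c$ span a space of dimension $p-1$.

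*Step 4: part (a).* The influence function of $\hat b_1$ has $X$-part $-d_1(w^\top x)^2/(w^\top\Sigma w)^2$. If $\hat b_1$ is also efficient, then $\mathcal L$ contains a field $g$ with $X$-part $(w^\top x)^2$. The $X$-parts of $[f_c,g]$ and $[f_{c'},[f_c,g]]$ are
$$
2(w^\top x)(x^\top\Omega c)\qquad\text{and}\qquad2(x^\top\Omega c')(x^\top\Omega c)+2(w^\top x)\,x^\top\delta_{f_{c'}}(\Omega c).
$$
At $P_0$, the first family together with $(w^\top x)^2$ spans the quadratic forms divisible by $w^\top x$. Modulo these, the second family spans all quadratic forms in $x$.

The $X$-parts of $L$ therefore have dimension $p(p+1)/2$. Adding the forms $f_c$, whose $X$-parts vanish, gives
$$
\dim L\ge p(p+1)/2+p-1 .
$$
With (10), this forces $p\le Hq+1$.

*Step 5: part (b).* When $q=1$, both algorithms have $\mathcal W_2=\operatorname{span}(w,\Sigma w)$. Write $\Sigma w-(w^\top\Sigma w)w=\gamma r$ with $\|r\|=1$ and $\gamma>0$, and let $K$ be the projector onto $\mathcal W_2^\perp$. Locally, $r$ is a smooth function of $(w_1,w_2)$. So $\hat r$ is efficient if the two weights are.

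Perturbing $\Sigma$ by $N$, with $\Gamma$ fixed, changes $r$ by $KNw/\gamma$. Hence $\mathcal L$ contains fields with $X$-parts $(w^\top x)(c^\top Kx)$. At $P_0$ these span $p-2$ dimensions, and all are divisible by $w^\top x$.

Modulo such multiples, their brackets with $f_{c'}$ have $X$-parts $(x^\top\Omega c')(c^\top Kx)$. These span $p(p-1)/2-1$ further dimensions, since only $(r^\top x)^2$ is missing. Adding the forms $f_c$ gives
$$
\dim L\ge p(p+1)/2+p-4 .
$$
With (10), this forces $p\le H+4$. ∎

**Remark 1.** A relatively open subset of $\mathcal M$, in Hellinger distance, is a model with the same tangent spaces. So in Theorem 1(b), Theorem 1(c) and Theorem 2, efficiency fails on a dense subset of $\mathcal M$.

**Remark 2.** For $H=1$, the matrix $B_1=b_1w_1v_1^\top$ locally determines $(w_1,b_1)$. Theorem 2 thus shows that $\hat B_1$ is efficient in no model $\mathcal M\subset\mathcal P_1$ when $p>q+1$.

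For PLS-SVD, repeated differentiation leads to a model instead of a contradiction.

**Theorem 3.** *Let $H\ge1$ and $p,q\ge H+2$. If $(\hat\Pi_W,\hat\Pi_V)$ is efficient in a model $\mathcal M\subset\mathcal G_H$, then $\mathcal M\subset\mathcal N_H$. Moreover, $\mathcal N_H\subset\mathcal G_H$, and $(\hat\Pi_W,\hat\Pi_V)$ is efficient in $\mathcal N_H$.*

*Proof.* Assume efficiency, so that $\mathcal T_P$ contains (6) at every $P\in\mathcal M$. The hypotheses are symmetric in $X$ and $Y$, so each conclusion also holds with the blocks exchanged.

We will use the following form of Stein's characterisation. Let $T$ be a random vector with all moments finite, and suppose that
$$
\mathbb E[g(T)\,a^\top T]=c^\top\mathbb E\nabla g(T)\qquad\text{for all polynomials }g. \tag{11}
$$
Then its formal moment generating series $G$ satisfies $a^\top\nabla G(t)=(c^\top t)G(t)$. Thus $a^\top\nabla\log G$ is linear. Every cumulant of order at least three with $a^\top T$ among its arguments therefore vanishes.

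*Step 1: linear regressions.* By Lemma 4 and symmetry, both regression functions are linear, $\Sigma\mathcal W=\mathcal W$ and $\Sigma_Y\mathcal V=\mathcal V$. Put $Y^\perp=\Pi_V^\perp Y=\Pi_V^\perp\varepsilon$.

*Step 2: constant conditional moments.* Suppose that the conditional moments of $\varepsilon$ of order at most $j$ are constant throughout $\mathcal M$. This holds for $j=1$. For $v\in\mathcal V$ and $k\perp\mathcal W$, the tangent space contains
$$
(k^\top X)(v^\top Y)=(k^\top X)(v^\top\varepsilon)+(k^\top X)(v^\top B^\top X).
$$
Since $p-H\ge2$, Lemma 3 gives
$$
\mathbb E[g(\varepsilon)\,v^\top\varepsilon\mid X]=v^\top\Sigma_\varepsilon\,\mathbb E\nabla g(\varepsilon)\qquad(v\in\mathcal V,\ \deg g\le j). \tag{12}
$$
Every polynomial in $\varepsilon$ of degree at most $j+1$ is a sum of such products and a polynomial in $Y^\perp$. The latter is independent of $X$ by (3). By induction, all conditional moments of $\varepsilon$ are constant, and (12) holds for every polynomial $g$.

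*Step 3: normality.* For a polynomial $g$, (3) gives the restriction $\operatorname{Cov}(X,g(\Pi_V^\perp Y))=0$. Differentiate it in the direction $f=(w^\top X)(u^\top Y)$, where $w\in\mathcal W$ is a unit vector and $u\perp\mathcal V$. By (1)–(3),
$$
\Sigma w\ \mathbb E[g(Y^\perp)\,u^\top Y^\perp]=\operatorname{Cov}\big(X,\ Y^\top(\delta_f\Pi_V)\nabla g(Y^\perp)\big)=\Sigma B(\delta_f\Pi_V)\,\mathbb E\nabla g(Y^\perp).
$$
The second equality uses $Y=B^\top X+\varepsilon$ and Step 2. Multiplying by $w^\top\Sigma^{-1}$ gives (11) for $T=Y^\perp$ and $a=u$.

Hence all cumulants of $Y^\perp$ of order at least three vanish. By (12), so do those of $\varepsilon$ with an argument $v^\top\varepsilon$, $v\in\mathcal V$. By multilinearity, $\varepsilon$ has Gaussian moments. The Gaussian law is determined by its moments, so Step 2 gives
$$
Y\mid X\sim N(B^\top X,\Sigma_\varepsilon).
$$
By symmetry, $X$ given $Y$ is also Gaussian with linear mean and constant covariance. Equating the two factorisations of the joint density shows that the log density of $X$ is quadratic. Thus $P$ is Gaussian.

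*Step 4: isotropy.* By Step 1, $\Sigma_\varepsilon=\Sigma_Y-\Gamma^\top\Sigma^{-1}\Gamma$ commutes with $\Pi_V$ throughout $\mathcal M$. We differentiate this restriction in the direction $f=(w^\top X)(u^\top Y)$, with $w\in\mathcal W$ and $u\perp\mathcal V$.

At a Gaussian law, $f$ is the score of a Gaussian perturbation that changes only the off-diagonal block of the precision matrix. Since $\Sigma_\varepsilon^{-1}$ is a diagonal block of that matrix, $\delta_f\Sigma_\varepsilon=0$. Therefore $\Sigma_\varepsilon\Delta=\Delta\Sigma_\varepsilon$, where (3), (5) and Step 1 give
$$
\Delta=(\Sigma_Yu)(\Gamma^+\Sigma w)^\top .
$$
As $u$ and $w$ vary, $\Delta$ runs through all matrices $u_1v^\top$ with $u_1\perp\mathcal V$ and $v\in\mathcal V$. The identity $(\Sigma_\varepsilon u_1)v^\top=u_1(\Sigma_\varepsilon v)^\top$ shows that all nonzero such $u_1$ and $v$ are eigenvectors with a common eigenvalue. So $\Sigma_\varepsilon$ is a multiple of the identity, and by symmetry so is $\operatorname{Var}(X\mid Y)$. The off-diagonal precision block $-B\Sigma_\varepsilon^{-1}$ has rank $H$. Hence $P\in\mathcal N_H$.

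*Step 5: the family $\mathcal N_H$.* Take a singular value decomposition $M=\sum_{h\le H}m_hw_hv_h^\top$, and put $\rho_h=m_h/\sqrt{\kappa_x\kappa_y}\in(0,1)$. Inverting the $2\times2$ blocks of the precision matrix gives
$$
\Gamma=\sum_{h\le H}\frac{m_h}{\kappa_x\kappa_y-m_h^2}\,w_hv_h^\top, \tag{13}
$$
and $\kappa_x\operatorname{Var}(w_h^\top X)=\kappa_y\operatorname{Var}(v_h^\top Y)=1/(1-\rho_h^2)$.

The same covariance arises from Definition 4. Take independent $\zeta_h\sim N(0,\rho_h/(1-\rho_h^2))$, set $\xi=\zeta/\sqrt{\kappa_x}$ and $\omega=\zeta/\sqrt{\kappa_y}$, and use Gaussian noise with
$$
\operatorname{Var}e_X=\frac1{\kappa_x}\Big(I_p-\sum_h\frac{\rho_h}{1+\rho_h}w_hw_h^\top\Big),\qquad\operatorname{Var}e_Y=\frac1{\kappa_y}\Big(I_q-\sum_h\frac{\rho_h}{1+\rho_h}v_hv_h^\top\Big). \tag{14}
$$
Thus $\mathcal N_H\subset\mathcal G_H$. Finally, moving $M$ among matrices of rank $H$ produces all scores $X^\top\dot MY$ with $\Pi_W^\perp\dot M\Pi_V^\perp=0$. These include (6). ∎

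The following lemmas were used above.

**Lemma 1.** *If $m$ is measurable with at most polynomial growth, then along any path at $P$ with score $f$, the derivative of $\mathbb E_{P_\tau}m$ at $\tau=0$ is $\operatorname{Cov}_P(m,f)$.*

**Lemma 2.** *Let $P\in\mathcal P_H$.*

*(i) The space $\mathcal W_H$ is $\Sigma$-invariant and contains the columns of $B$ and $\Gamma$. Moreover, $W_H^\top\Sigma\psi=W_H^\top X\varepsilon^\top$.*

*(ii) There is a symmetric $N$ with $DB_H(S)[N,NB]\ne0$.*

*(iii) The derivative of $S\mapsto B-B_H$ has rank $(p-H)q$.*

**Lemma 3.** *Let $j\ge1$, and suppose that all conditional moments of $\varepsilon$ given $X$ of order at most $j$ are almost surely constant, under every law in $\mathcal M$. Let $P\in\mathcal M$ and $a\in\mathbb R^q$. Suppose that $\mathcal T_P$ contains*
$$
f_i=(k_i^\top X)(a^\top\varepsilon)+r_i(X),\qquad i=1,2,
$$
*where $k_1,k_2$ are linearly independent and $r_1,r_2$ are polynomials. Then, for every polynomial $g$ of degree at most $j$,*
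$$
\mathbb E[g(\varepsilon)\,a^\top\varepsilon\mid X]=a^\top\Sigma_\varepsilon\,\mathbb E\nabla g(\varepsilon)\qquad P\text{-almost surely}.
$$

**Lemma 4.** *Let $H<q$, $\mathcal M\subset\mathcal G_H$ and $P\in\mathcal M$. If $(w^\top X)(u^\top Y)\in\mathcal T_P$ for all $w\in\mathcal W$ and $u\perp\mathcal V$, then $\mathbb E[Y\mid X]=B^\top X$ and $\Sigma\mathcal W=\mathcal W$.*

### 3.4 Further Inference

In $\mathcal N_H$, PLS-SVD agrees with likelihood estimation in finite samples, including samples with fewer observations than variables.

**Theorem 4.** *Let $H<\min(n,p,q)$, and let the $n$ observations be drawn from any law with a density. Almost surely, the likelihood has a unique maximiser in $\mathcal N_H$. Its cross-covariance is the rank-$H$ truncated singular value decomposition of $\hat\Gamma=n^{-1}\sum_iX_iY_i^\top$. In particular, the maximum likelihood weights are the PLS-SVD weights.*

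*Proof.* Let $t_x$ and $t_y$ be the sample means of $\|X\|^2$ and $\|Y\|^2$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $\hat\Gamma$. Almost surely $s_1>\dots>s_{H+1}>0$. The Cauchy–Schwarz inequality bounds the sum of all the singular values by $\sqrt{t_xt_y}$, so
$$
\eta:=\sum_{h\le H}s_h\big/\sqrt{t_xt_y}<1 .
$$
Up to a constant, $2/n$ times the log-likelihood is
$$
(p-H)\log\kappa_x+(q-H)\log\kappa_y+\sum_{h\le H}\log(\kappa_x\kappa_y-m_h^2)-\kappa_xt_x-\kappa_yt_y+2\langle M,\hat\Gamma\rangle,
$$
where $m_1\ge\dots\ge m_H$ are the singular values of $M$. Von Neumann's trace inequality states that $\langle M,\hat\Gamma\rangle\le\sum_hm_hs_h$, with equality exactly when the two matrices have a simultaneous ordered singular value decomposition.

Replace the inner product by this bound. The resulting function is strictly concave on the convex set where $\kappa_x,\kappa_y>0$ and $|m_h|<\sqrt{\kappa_x\kappa_y}$. It tends to $-\infty$ at the boundary. It also does so at infinity, because $2\sum_hm_hs_h\le\eta(\kappa_xt_x+\kappa_yt_y)$.

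It therefore has a unique maximiser, at which
$$
\frac{m_h}{\kappa_x\kappa_y-m_h^2}=s_h .
$$
These $m_h$ are positive and strictly decreasing. The bound is attained by exactly one $M$, the one with the leading singular vectors of $\hat\Gamma$. Equation (13) completes the proof. ∎

Equation (14) shows that the noise must be smaller along the weight directions than elsewhere. This excludes the usual isotropic specification.

**Corollary 1.** *Let $p,q\ge H+2$. Suppose that $\mathcal M\subset\mathcal G_H$ contains a law with $\operatorname{Var}e_X=\sigma^2I_p$ and $\operatorname{Var}e_Y$ nonsingular. Then that law is not in $\mathcal N_H$, and PLS-SVD is not efficient in $\mathcal M$. This applies to the model of [5] and to the isotropic-noise case of [1].*

*Proof.* Let $LY$ be the best linear predictor of $\xi$ from $Y$. The residual covariance of $X$ after linear regression on $Y$ is $\sigma^2I_p+W\operatorname{Var}(\xi-LY)W^\top$. In $\mathcal N_H$ this is a multiple of the identity, which forces $\xi=LY$ because $H<p$. Then $Le_Y=\xi-LV\omega$ is independent of itself, so $L=0$ and $\xi=0$. This contradicts Definition 4. Theorem 3 gives the second claim. ∎

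## 4 A Worked Example

Take $q=H=1$ and Gaussian data with
$$
\Sigma=\lambda_1ww^\top+\lambda_0(I_p-ww^\top),\qquad Y=b\,w^\top X+\varepsilon,\qquad\operatorname{Var}\varepsilon=s^2,\qquad b>0 .
$$
Put $X^\perp=(I_p-ww^\top)X$. The components of $\psi$ and $\psi^\circ$ orthogonal to $w$ are $X^\perp Y/\lambda_1$ and $X^\perp\varepsilon/\lambda_0$. Their components along $w$ agree. Hence
$$
\Phi_1=\frac{p-1}{\lambda_1^2}\Big\{\lambda_1s^2-\lambda_0(\lambda_1b^2+s^2)\Big\}.
$$
PLS can be efficient only where this vanishes, that is, where $\lambda_0=\operatorname{Var}(w^\top X\mid Y)$. This is the conditional isotropy of Definition 5.

Now restrict the model to that surface. The slope $b$ becomes a function of $(\lambda_0,\lambda_1,s^2)$. The score $(w^\top X)\varepsilon$ changes $b$ alone, so it is no longer in the tangent space. But it is proportional to the component of $\psi$ along $w$. The restriction needed for PLS to estimate the direction efficiently therefore prevents it from estimating the slope efficiently.

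## 5 Conclusion

The two main forms of PLS have different relations to statistical models. For $p,q\ge H+2$, efficiency of PLS-SVD singles out one largest model in the Generative PLS class. Normality and conditional isotropy are consequences of efficiency, and maximum likelihood in this model returns the PLS-SVD weights exactly.

Under the conditions of Theorems 1 and 2, PLS regression has no such model. In particular, it cannot agree even to first order, throughout the model, with any procedure that attains the information bound.

These results are asymptotic with $p$ and $q$ fixed. They do not bound the size of the efficiency loss or exclude efficiency at particular distributions, and they do not address prediction when $p$ grows with $n$.

Some cases remain open. For $H\ge2$, we have not excluded efficiency of the final coefficient alone in a model satisfying none of (a)–(c) in Theorem 1. Such a model would have to contain nonlinear regression functions, and its first step would still be inefficient when $p>Hq+1$. We also do not know whether the dimension conditions in Theorems 2 and 3 are necessary.

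## References

[1] C. Grazian, Q. Jin and P. Lafaye de Micheaux. Generative Flexible Latent Structure Regression (GFLSR) model. arXiv:2508.04393, 2025.

[2] M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 61:611–622, 1999.

[3] F. R. Bach and M. I. Jordan. A probabilistic interpretation of canonical correlation analysis. Technical Report 688, Department of Statistics, University of California, Berkeley, 2005.

[4] A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[5] S. el Bouhaddani, H.-W. Uh, C. Hayward, G. Jongbloed and J. Houwing-Duistermaat. Probabilistic partial least squares model: identifiability, estimation and application. *Journal of Multivariate Analysis*, 167:331–346, 2018.

[6] H. Hu and X. Wang. Exact Stiefel optimization for probabilistic PLS: closed-form updates, error bounds, and calibrated uncertainty. arXiv:2605.11607, 2026.

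[7] L. Etiévant and V. Viallon. On some limitations of probabilistic models for dimension-reduction: illustration in the case of probabilistic formulations of partial least squares. arXiv:2005.09498, 2020.

[8] R. D. Cook. Fisher lecture: dimension reduction in regression. *Statistical Science*, 22:1–26, 2007.

[9] J. Arbel, S. Girard and H. Lorenzo. Shrinkage for extreme partial least-squares. arXiv:2403.09503, 2024.

[10] I. S. Helland. Partial least squares regression and statistical models. *Scandinavian Journal of Statistics*, 17:97–114, 1990.

[11] I. S. Helland. Some theoretical aspects of partial least squares regression. *Chemometrics and Intelligent Laboratory Systems*, 58:97–107, 2001.

[12] R. D. Cook, I. S. Helland and Z. Su. Envelopes and partial least squares regression. *Journal of the Royal Statistical Society B*, 75:851–877, 2013.

[13] J. A. Hausman. Specification tests in econometrics. *Econometrica*, 46:1251–1271, 1978.

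[14] C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium*, 2:583–602, 1972.

[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] S. de Jong. SIMPLS: an alternative approach to partial least squares regression. *Chemometrics and Intelligent Laboratory Systems*, 18:251–263, 1993.

[17] M. Welling, M. Rosen-Zvi and G. E. Hinton. Exponential family harmoniums with an application to information retrieval. *Advances in Neural Information Processing Systems*, 17, 2005.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 1.** Let $p_\tau$ be the density of $P_\tau$. Then
$$
\frac{\mathbb E_{P_\tau}m-\mathbb E_Pm}{\tau}=\int m\big(\sqrt{p_\tau}+\sqrt{p_0}\big)\,\frac{\sqrt{p_\tau}-\sqrt{p_0}}{\tau}.
$$
The last factor converges in $L^2$ to $\tfrac12f\sqrt{p_0}$. The function $m(\sqrt{p_\tau}+\sqrt{p_0})$ is bounded in $L^2$ and converges to $2m\sqrt{p_0}$ in $L^2$ on bounded sets, so it converges weakly. The limit is $\mathbb E_P[mf]$, and scores have mean zero. ∎

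**Proof of Lemma 2.** (i) The columns of $B=B_H$ and of each $C_{h-1}$ lie in $\mathcal W_H$. So the columns of $\Gamma_{h-1}=\Sigma(B-C_{h-1})$ lie in $\Sigma\mathcal W_H$, and so does $w_h$. Hence $\mathcal W_H\subset\Sigma\mathcal W_H$, with equality by dimension. In particular, the columns of $\Gamma$ and of every $\Gamma_{h-1}$ lie in $\mathcal W_H$.

The identity $W_H^\top(\Gamma-\Sigma B_H)=0$ holds for all nearby $S$. Differentiating it at a point where $\Gamma=\Sigma B_H$ gives
$$
W_H^\top\Sigma\,\delta B_H=W_H^\top(\delta\Gamma-\delta\Sigma\,B)=W_H^\top\Sigma\,\delta B. \tag{15}
$$
Taking $(\delta\Sigma,\delta\Gamma)=(XX^\top,XY^\top)$ proves (i).

For (ii) and (iii), let $u\perp\mathcal W_H$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. Given a perturbation $(\delta\Sigma,\delta\Gamma)$, let $k$ be the projection of $\delta\Sigma\,u$ onto $\mathcal W_H$, and put $e=(\delta\Gamma-\delta\Sigma\,B)^\top u$. Define $z\in\mathcal W_H$ by $z^\top w_h=u^\top\delta w_h$ for $h\le H$.

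Any matrix of the form $C=W_hG$, with $G$ smooth in $S$, satisfies $u^\top\delta C=z^\top C$. In particular,
$$
u^\top\delta B_H=z^\top B,\qquad\text{while}\qquad u^\top\delta B=e^\top/\lambda . \tag{16}
$$
Likewise,
$$
u^\top\delta\Gamma_{h-1}=e^\top+k^\top(B-C_{h-1})-\lambda z^\top C_{h-1}.
$$
Differentiate $\Gamma_{h-1}v_h=d_hw_h$ and multiply by $u^\top$. We have $u^\top\Gamma_{h-1}=0$, $u^\top w_h=0$ and $(B-C_{h-1})v_h=d_h\Sigma^{-1}w_h$. Therefore
$$
d_h\,z^\top w_h+\lambda\,z^\top C_{h-1}v_h=e^\top v_h+d_h\,k^\top\Sigma^{-1}w_h,\qquad h=1,\dots,H. \tag{17}
$$
Since $C_{h-1}v_h\in\mathcal W_{h-1}$ and $d_h>0$, this is an invertible triangular system for the numbers $z^\top w_h$. The vectors $\Sigma^{-1}w_h$ form a basis of $\mathcal W_H$. Hence, for each fixed $e$, every $z\in\mathcal W_H$ arises from some $k\in\mathcal W_H$.

Any pair $(k,e)$ is realised by
$$
\delta\Sigma=uk^\top+ku^\top,\qquad\delta\Gamma=\delta\Sigma\,B+ue^\top .
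$$
For (ii), take $e=0$ and choose $k$ so that $z^\top B\ne0$. This is possible because $B\neq0$ and its columns lie in $\mathcal W_H$.

For (iii), take any $e$ and choose $k$ so that $z=0$. For an eigenvector orthogonal to both $\mathcal W_H$ and $u$, this perturbation has associated pair $(0,0)$, so the corresponding solution of (17) is zero. By (15) and (16),
$$
\delta(B-B_H)=ue^\top/\lambda .
$$
These matrices span all $p\times q$ matrices with columns in $\mathcal W_H^\perp$. By (15), the range contains nothing else. ∎

**Proof of Lemma 3.** For bounded measurable $m$, the moment function $\operatorname{Cov}(m(X),g(Y-B^\top X))$ vanishes on $\mathcal M$. Apply (1) and (2) in the direction $f_i$, remembering that $B$ also varies:
$$
\mathbb E\big[\bar m(X)\,\bar g(\varepsilon)\,\bar f_i\big]=\mathbb E\big[\bar m(X)\,X^\top(\delta_{f_i}B)\nabla g(\varepsilon)\big].
$$
By hypothesis, $\mathbb E[\bar g(\varepsilon)\mid X]=0$, $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\nabla g(\varepsilon)\mid X]=\mathbb E\nabla g(\varepsilon)$. Put $G(X)=\mathbb E[g(\varepsilon)\,a^\top\varepsilon\mid X]$. Since $m$ is arbitrary, there are constants $c_i$ such that, almost surely,
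$$
(k_i^\top X)\,G(X)=\ell_i(X),\qquad\ell_i(x)=x^\top(\delta_{f_i}B)\,\mathbb E\nabla g(\varepsilon)+c_i .
$$
Because $X$ has a density, $(k_2^\top x)\ell_1(x)=(k_1^\top x)\ell_2(x)$ as polynomials. The two linear forms are not proportional, so $k_1^\top x$ divides the affine function $\ell_1$. Thus $G$ is almost surely constant, and
$$
G=c^\top\mathbb E\nabla g(\varepsilon),\qquad c=(\delta_{f_1}B)^\top k_1/\|k_1\|^2 .
$$
The vector $c$ does not depend on $g$. Taking $g$ linear and averaging over $X$ gives $c=\Sigma_\varepsilon a$. ∎

**Proof of Lemma 4.** Fix a nonzero $u\perp\mathcal V$ and put $u_1=\Pi_V^\perp\Sigma_Yu$. This vector is nonzero, since $u^\top u_1>0$. Let $f=(w^\top X)(u^\top Y)$ with $w\in\mathcal W$. By (3), $\Pi_V^\perp\delta_f\Gamma^\top=u_1w^\top\Sigma$. So the matrix in (5) is
$$
\Delta=u_1w^\top\Sigma(\Gamma^+)^\top .
$$
For bounded measurable $m$, the restriction $\Pi_V^\perp\operatorname{Cov}(Y,m(X))=0$ holds on $\mathcal M$. Differentiating it with (1)–(3) gives
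$$
u_1\operatorname{Cov}(w^\top X,m(X))=\Delta\operatorname{Cov}(Y,m(X)).
$$
Cancel $u_1$ and let $m$ and $w$ vary. We obtain
$$
\Pi_WX=\Pi_W\Sigma(\Gamma^+)^\top\,\mathbb E[Y\mid X].
$$
By (3), $\mathbb E[Y\mid X]$ takes values in $\mathcal V$. The map $(\Gamma^+)^\top$ is a bijection from $\mathcal V$ to $\mathcal W$, and $\Pi_W\Sigma$ is invertible on $\mathcal W$. Hence $\mathbb E[Y\mid X]$ is a linear function of $\Pi_WX$.

It therefore equals $B^\top X$, and the columns of $B=\Sigma^{-1}\Gamma$ lie in $\mathcal W$. This gives $\Sigma^{-1}\mathcal W=\mathcal W$. ∎
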